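# Classification of block-missing multi-modality data without complete validation samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrative nearest neighbor classifier gives each missing pattern an offset, which measures how far the observed modalities are from determining the class probability. These offsets are tuned on complete samples. We ask whether complete samples are needed for this purpose when missingness may depend on the unobserved features. Comparing held-out errors across patterns can then select a useless modality. We show that comparing the *spreads* of the fitted class probabilities does not fail in this way, and obtain a tuning-free classifier with a uniform oracle inequality. For intersecting candidate feature sets, we then determine the minimax excess risk up to constants, for arbitrary missing patterns and group sizes. If the feature densities within groups are bounded above and below, not knowing the offsets has no effect on the rate, even with no complete sample. If the unobserved features satisfy only a lower density bound $c$, there is a price in both $1/c$ and the logarithm of the sample size. We find this price, and the number of jointly observed samples that is necessary and sufficient to remove it.

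**Keywords:** Adaptation, block-missing, classification, minimax rate, missing not at random

## 1 Introduction

Biomedical classifiers are often trained on subjects who underwent different examinations. In a study of Alzheimer's disease, for instance, everyone may have a magnetic resonance image (MRI), while only some have a positron emission tomography (PET) scan or a cerebrospinal fluid (CSF) assay. Subjects with every modality may be rare or absent. The reason why a modality is missing may also be related to what it would have shown.

Yu and Hou [1] proposed the integrative nearest neighbor (INN) classifier for such data, extending the $k^*$-NN rule [2]. Their smoothness assumption contains an offset $\tau_m$ for each missing pattern. A small offset means that the modalities of that pattern nearly determine the class probability. In their numerical studies, the offsets are selected on complete validation samples. The two-modality simulations use 200 of these, whereas the training set typically contains about 40 complete samples. We therefore ask: *can one find out which modalities suffice without ever observing them together, and at what cost?*

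One might fit a classifier for each pattern and compare the held-out errors. However, those errors refer to different subpopulations. A useless feature can look excellent in its own group because selection has tied it to an unobserved useful feature. Section 4 gives an example that reweighting the observed features cannot repair.

The closest work is that of Sell, Berrett and Cannings [3], who obtained minimax classification rates up to logarithmic factors without requiring complete cases. They allow sums of ANOVA components and unbounded features, which we do not. On the other hand, they assume that the class probability given any set of observed features is the same in each pattern as in the population. This excludes the difficulty just described. Their adaptive result also needs a minimum signal strength. Other recent work predicts within each pattern [4, 5], studies linear models [6], or uses instrumental variables [7]. Guo et al. [8] combine variables that are never jointly observed, under structural assumptions and without distribution shift. For abstract expert predictions, Saad and Blanchard [9] showed that fast rates require observing two experts together. Hanneke et al. [10] found limits on model selection in transfer learning. To our knowledge, none of these results answers our question.

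In this paper, we compare patterns by how much their fitted probabilities vary when the shared features are held fixed. If one feature set is sufficient, the regression function of any other set is an average of its values. Under an overlap condition, averaging strictly shrinks the spread, whatever the missingness mechanism. This gives three results.

1. A classifier with no tuning parameter estimates the regression function uniformly, within a factor of order $1/c$ of the best bias–variance bound (Theorem 1).
2. The minimax excess risk has an explicit form with no logarithmic gap. It contains a logarithm that is absent when the sufficient set is known (Theorem 2).
3. Under two-sided density bounds, the rate for a known sufficient set is attained with no logarithm, no signal strength condition and no complete sample (Theorem 3).

Several ingredients are classical. That a spurious association cannot exceed the one producing it goes back to Cornfield et al. [11]; see also [12]. The strict shrinkage is the Doeblin–Dobrushin contraction [13]. Our selection rule is modeled on Goldenshluger and Lepski [14]. We use margin arguments from [15, 16], and the moment matching method of Lepski, Nemirovski and Spokoiny [17].

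Section 2 describes the model and the classifiers, and Section 3 states the results. Section 4 works out two examples, Section 5 discusses limitations, and the Appendix contains the proofs. We write $\lambda$ for Lebesgue measure on $\Omega=[0,1)^p$, $\lambda_D$ for the uniform distribution on $D$, and $x_A$ for the coordinates of $x$ in $A$. Two sets are *non-nested* if neither contains the other.

## 2 Statistical setting and methodology

### 2.1 Statistical setting

There are $M$ groups with distinct patterns $S_1,\dots,S_M\subseteq\{1,\dots,p\}$ and fixed sizes $n_1,\dots,n_M$, which sum to $n$. In group $m$ we observe $X_{S_m}$ and a label $y\in\{0,1\}$. A sample is *available* for a feature set $A$ if its pattern contains $A$. The number of such samples is
$$N_A=\sum_{m:\,S_m\supseteq A}n_m .$$
We make the following assumptions.

**A1.** The samples are independent. In group $m$, the full feature vector has an unknown law $Q_m$, and $\mathbb P(y=1\mid X)=\eta(X)$. The test point has feature law $\mu$ and the same $\eta$.

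**A2.** The law $\mu$, and the law of $X_{S_m}$ under each $Q_m$, have densities with values in $[\kappa,1/\kappa]$.

**A3.** For some $c\in(0,1/2]$, we have $Q_m\ge c\lambda$ for every $m$.

If pattern $m$ is assigned with probability $\pi_m(X)$, independently of $y$ given $X$, then A1 holds with $dQ_m\propto\pi_m\,d\mu$. Conversely, any laws $Q_m$ with bounded densities arise in this way when subjects with no modality go unrecorded. The functions $\pi_m$ may depend on the missing features and need not be smooth. Assumption A3 requires only a fraction $c$ of each group to be spread over the whole feature space.

We call $A$ *sufficient with offset $\tau$* if
$$|\eta(x)-\eta(x')|\le\tau+L\|x_A-x'_A\|_2\qquad\text{for all }x,x'\in\Omega. \tag{1}$$
Up to a factor of two, this is the condition of [1]. That condition bounds $|\mathbb E\{\eta(X)\mid X_{S_m}=x_{S_m}\}-\eta(x')|$ by $\tau_m+L\|x_{S_m}-x'_{S_m}\|_2$. Applying it at $(x,x')$ and $(x,x)$ gives (1) with $A=S_m$ and $\tau=2\tau_m$. The converse follows by averaging.

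The Bayes classifier is $\Phi^*=\mathcal I_{\{\eta\ge1/2\}}$, and the excess risk is
$$\mathcal E(\Phi)=\int|2\eta-1|\,\mathcal I_{\{\Phi\ne\Phi^*\}}\,d\mu .$$
For excess risk bounds, we add the usual margin condition.

**A4.** For some $\alpha\in[0,1]$, we have $\mu(|\eta-1/2|\le t)\le C_0t^\alpha$ for all $t>0$.

### 2.2 Method

A *grid* $\Pi$ divides the $j$th axis into $2^{l_j}$ equal intervals, where $l_j=0$ means that feature $j$ is ignored. Let $|\Pi|$ be its number of cells, and $N_\Pi$ the number of samples available for the features it uses. Let $n_D$ count those samples in cell $D$. On $D$, let $\hat\eta_\Pi$ be their mean label, or $1/2$ if $n_D=0$. For a tolerance $\delta$, put
$$\Lambda_\Pi=\log\frac{3\cdot2^p|\Pi|^2}{\delta},\qquad \sigma(\Pi)=\min\Big\{1,\ \max_{D\in\Pi}\sqrt{\Lambda_\Pi/(2n_D)}\Big\}.$$
The observable quantity $\sigma(\Pi)$ bounds the noise. The bias is bounded by the unknown quantity
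$$\omega(\Pi)=\max_{D\in\Pi}\Big(\sup_D\eta-\inf_D\eta\Big).$$

Let $\Pi\wedge\Pi'$ be the grid with levels $\min(l_j,l'_j)$. For a cell $F$ of this grid, define the spread $V_F(\Pi)=\max_F\hat\eta_\Pi-\min_F\hat\eta_\Pi$, and set
$$T(\Pi,\Pi')=\max_{F\in\Pi\wedge\Pi'}\frac{V_F(\Pi')-V_F(\Pi)}2-\sigma(\Pi)-\sigma(\Pi').$$
A positive value indicates that $\Pi'$ has found variation that $\Pi$ misses. Computing it requires no sample that is available for both grids.

> **Spread classifier**
>
> **Input:** the training data and $\delta$.
>
> 1. Compute $\hat\eta_\Pi$ and $\sigma(\Pi)$ for all grids with at most $n$ cells.
> 2. Among these grids, compute $\hat\omega(\Pi)=\max_{\Pi'}\max\{T(\Pi,\Pi'),0\}$.
> 3. Choose $\hat\Pi$ to minimize $\hat\omega(\Pi)+2\sigma(\Pi)$.
>
> **Output:** $\mathcal I_{\{\hat\eta_{\hat\Pi}\ge1/2\}}$.

There are at most $(1+\log_2n)^p$ such grids, so the running time is nearly linear in $n$ for fixed $p$.

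Our second classifier also uses jointly observed samples for validation when they exist. Let $\mathcal B$ be a family of nonempty candidate sets $A$ with $N_A\ge1$. Define
$$s_A=N_A^{-\frac1{2+|A|}},\qquad \tilde s_A=\Big(\frac{\log(eN_A)}{N_A}\Big)^{\frac1{2+|A|}},\qquad u_{AB}=\max(N_{A\cup B},1)^{-\frac1{2+\alpha}} .$$
Let $\Pi_A$ and $\tilde\Pi_A$ be the grids that divide only the coordinates in $A$, with side lengths $s_A$ and $\tilde s_A$ rounded up to powers of two.

> **Validated spread classifier**
>
> **Input:** the training data, $\mathcal B$, and $L,\kappa,\alpha,C_0,\delta$.
>
> 1. Hold out $\lfloor n_m/2\rfloor$ samples from each group. From the rest, compute $\hat\eta_A=\hat\eta_{\Pi_A}$, $\Phi_A=\mathcal I_{\{\hat\eta_A\ge1/2\}}$, and $T$ with tolerance $\delta/3$.
> 2. Let $\hat\Delta(A,B)$ be the error rate of $\Phi_A$ minus that of $\Phi_B$ on the held-out samples available for $A\cup B$. Set it to zero if $N_{A\cup B}<2M$.
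> 3. Accept $A$ at level $r$ if $s_A\le r$ and, for every $B\in\mathcal B$,
> $$\hat\Delta(A,B)\le C_1\big(r^{1+\alpha}+u_{AB}^{1+\alpha}\big), \tag{2}$$
> $$T(\tilde\Pi_A,\tilde\Pi_B)\le r+2L\sqrt p\,\tilde s_A . \tag{3}$$
> Here $C_1$ is the constant in Lemma 3 of the Appendix.
>
> **Output:** $\Phi_{\hat A}$, where $\hat A$ is a set accepted at the smallest level.

Neither classifier uses the offsets or $c$.

## 3 Theoretical study

Fix $\delta\in(0,1/10]$. Unless stated otherwise, the constants $C$ and those implicit in $\asymp$ depend only on $p,L,\kappa,\alpha,C_0,\delta$. In particular, they do not depend on $c$, $\tau$, the patterns or the group sizes.

We first show that an accurate grid passes every spread comparison, and that a grid passing the comparison with an accurate grid is itself accurate.

**Proposition 1.** Assume A1–A3. With probability at least $1-\delta$, the following hold for all grids $\Pi,\Pi'$:

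(a) $\|\hat\eta_\Pi-\eta\|_\infty\le\omega(\Pi)+\sigma(\Pi)$ and $\sigma(\Pi)\le\sqrt{8|\Pi|\Lambda_\Pi/(\kappa N_\Pi)}$;

(b) $T(\Pi,\Pi')\le\omega(\Pi)$;

(c) $c\kappa\,\omega(\Pi')\le3\omega(\Pi)+4\sigma(\Pi)+4\sigma(\Pi')+2T(\Pi',\Pi)$.

**Theorem 1.** Assume A1–A3. With probability at least $1-\delta$,
$$\|\hat\eta_{\hat\Pi}-\eta\|_\infty\le\epsilon_n:=\frac9{c\kappa}\min_{|\Pi|\le n}\left\{\omega(\Pi)+\sqrt{\frac{8|\Pi|\Lambda_\Pi}{\kappa N_\Pi}}\right\}.$$
On this event, the spread classifier agrees with $\Phi^*$ at every $x$ with $|\eta(x)-1/2|>\epsilon_n$. If $A$ is sufficient with offset $\tau$ and $N_A\ge1$, then $\epsilon_n\le C(\tau+\tilde s_A)/c$.

In particular, $\eta$ is identified whenever some observed pattern is sufficient with offset zero, even if we do not know which one.

Agreement with $\Phi^*$ is also the criterion in Theorem 1 of [1]. We do not compare rates with that theorem, because its third assumption fails in the regime used in its proof. In the notation there, take $k=\lceil5\log(4/\delta)\rceil\le N(\mathbf x_0)/2$. Proposition 2 of [1] gives $\beta_{(k)}<1/2$ with probability at least $3/4$. The expectation in that assumption is then at least $\frac34(\delta/4)^{5/8}$, which exceeds the required bound $\delta^2/16$.

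We next study the excess risk. For $\tau\in[0,1]$, let $\mathcal P(A,\tau)$ consist of all models satisfying A1–A4 and (1). For a class $\mathcal P$, define the minimax risk
$$\mathcal R(\mathcal P)=\inf\Big\{t:\ \text{some classifier }\Phi_n\text{ has }\sup_{\mathcal P}\mathbb P\{\mathcal E(\Phi_n)>t\}\le\delta\Big\}.$$
For the lower bounds we assume $C_0\ge9p/L_0$, where $L_0=\min(L,1)/(100\sqrt p)$. Standard methods give the benchmark in which $A$ is known.

**Proposition 2.** For $A\in\mathcal B$, we have $\mathcal R\{\mathcal P(A,\tau)\}\asymp(\tau+s_A)^{1+\alpha}$. The lower bound holds even when $\mu=Q_1=\dots=Q_M=\lambda$.

Our main result gives the risk when $A$ is unknown.

**Theorem 2.** Suppose that $\alpha=0$, or that every two sets in $\mathcal B$ intersect. Then
$$\mathcal R\Big\{\bigcup_{A\in\mathcal B}\mathcal P(A,\tau)\Big\}\asymp\left[\tau+\max_{A\in\mathcal B}s_A+\max_{\substack{A,B\in\mathcal B\\ \text{non-nested}}}\min\Big\{\frac{\tau+\tilde s_A}{c},\ u_{AB}\Big\}\right]^{1+\alpha},$$
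where an empty maximum is zero. The validated spread classifier attains the upper bound simultaneously for all $\tau$ and $c$. The upper bound does not need the intersection condition.

The intersection condition holds when all candidates include a baseline modality, such as MRI. The last term in the bracket is the price of not knowing the sufficient set. Each non-nested pair can be resolved by spreads, with accuracy $(\tau+\tilde s_A)/c$, or by validation, with accuracy $u_{AB}$. No method improves on the better of these two. Only samples that observe two candidates together enter the formula, so complete samples have no special role.

The logarithm in $\tilde s_A$ is unavoidable even though the loss is integrated. The reason is that one group can concentrate its unobserved features on narrow peaks of $\eta$ that the other groups cannot detect. Our last result shows that it disappears when such concentration is excluded.

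**Theorem 3.** Fix $c$ and $\bar c\ge1$. There is a classifier with the following property. For every $A\in\mathcal B$, every $\tau\in[0,1]$, and every model in $\mathcal P(A,\tau)$ with $Q_m\le\bar c\lambda$ for all $m$,
$$\mathbb P\big\{\mathcal E(\Phi_n)\le C(\tau+s_A)^{1+\alpha}\big\}\ge1-\delta .$$
The classifier and $C$ may also depend on $c$ and $\bar c$, but not on $A$ or $\tau$.

We may take $\mathcal B$ to contain every nonempty set with $N_A\ge1$. By Proposition 2, one classifier is then rate optimal for every sufficient set and every offset. Given the bounds on $\mu$, this covers all mechanisms for which $\pi_m(x)/\mathbb E\pi_m(X)$ is bounded above and away from zero.

## 4 Examples

**Example 1 (held-out errors select the wrong modality).** Let $p=2$, $\eta(x)=x_1$ and $\mu=Q_1=\lambda$. There are two groups of equal size, with $S_1=\{1\}$ and $S_2=\{2\}$. In group 2, let $X_2$ be uniform. With probability $1/4$, let $X_1$ be uniform and independent of $X_2$. Otherwise, let $X_1$ be uniform on $[0,0.1)$ if $X_2<1/2$, and on $[0.9,1)$ if $X_2\ge1/2$.

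The regression function within group 2 takes the values $0.1625$ and $0.8375$. The best error rate is therefore $0.1625$ in group 2, compared with $0.25$ in group 1. In the limit, held-out comparison selects $X_2$ and has excess risk $1/4$. Both observed marginals are already uniform, so reweighting them changes nothing. The assumption on missingness in [3] fails here.

In contrast, the spreads are $1$ for $X_1$ and $0.675$ for $X_2$. Theorem 3 applies with $\alpha=1$ and gives excess risk $O(n^{-2/3})$.

**Example 2 (how many complete samples are needed).** Suppose that $N$ subjects have MRI and PET, another $N$ have MRI and CSF, and $n_0\le N$ have all three. Each incomplete pattern has $d$ features, and an unknown one of the two is sufficient with offset zero. Theorem 2 gives the rate
$$\left[N^{-\frac1{2+d}}+\min\Big\{\frac1c\Big(\frac{\log N}{N}\Big)^{\frac1{2+d}},\ \max(n_0,1)^{-\frac1{2+\alpha}}\Big\}\right]^{1+\alpha}.$$
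Complete samples do not affect the rate until $n_0$ is of larger order than $c^{2+\alpha}(N/\log N)^{(2+\alpha)/(2+d)}$. Up to that point the tuning-free spread classifier is minimax, since its excess risk is at most $2C_0\epsilon_n^{1+\alpha}$. The rate for a known sufficient pattern is attainable if and only if $n_0\gtrsim N^{(2+\alpha)/(2+d)}$.

## 5 Concluding remarks

Complete validation samples are not needed to adapt to the offsets of block-missing data, even when missingness depends on the missing features. Overlap between the groups can replace them, and Theorem 2 quantifies the exchange.

The results have limits. Missingness may not depend on the label given all features. The bounds are useful only if some available feature set is nearly sufficient, and incomplete data alone cannot confirm this. Our constants grow quickly with $p$, and we have not studied numerical performance. We have also not determined the best dependence on $(c,\bar c)$ in Theorem 3, or the exact rate in Theorem 2 for disjoint candidates when $\alpha>0$.

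## Appendix

Throughout, put $\gamma=c\kappa$.

### A.1 Spread comparisons

For a grid $\Pi$, let $\mathcal C_\Pi$ record the cell of every available sample. Define $\bar\eta_\Pi=\mathbb E(\hat\eta_\Pi\mid\mathcal C_\Pi)$ on occupied cells, and $\bar\eta_\Pi=\int\eta\,d\lambda_D$ on each empty cell $D$. Let $e_D$ be the value of $\hat\eta_\Pi-\bar\eta_\Pi$ on $D$.

**Lemma 1.**

(a) On $D$, we have $\bar\eta_\Pi=\int\eta\,d\nu_D$ for a probability measure $\nu_D$ on $D$ with $\nu_D\ge\gamma\lambda_D$. If all $Q_m\le\bar c\lambda$, then also $\nu_D\le(\bar c/\kappa)\lambda_D$.

(b) Given $\mathcal C_\Pi$, the $e_D$ are independent, and $\mathbb P(|e_D|\ge t\mid\mathcal C_\Pi)\le2e^{-2n_Dt^2}$.

(c) With $\bar n=\kappa N_\Pi/|\Pi|$, we have $\mathbb P(n_D<\bar n/2)\le e^{-\bar n/8}$ and $\mathbb P(|e_D|\ge t)\le2e^{-\bar nt^2/2}$.

*Proof.* For an available group, A2 gives $\kappa\lambda(D)\le Q_m(D)\le\lambda(D)/\kappa$. Hence $Q_m(\cdot\mid D)$ satisfies the bounds in (a). The measure $\nu_D$ is either a mixture of these laws or $\lambda_D$.

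The labels are independent given $\mathcal C_\Pi$, so (b) is Hoeffding's inequality.

Finally, $n_D$ is a sum of independent indicators with mean at least $\bar n$. Chernoff's bound gives the first part of (c). The second follows from (b), the bound $\mathbb Ee^{-zn_D}\le\exp\{-\bar n(1-e^{-z})\}$, and $1-e^{-2t^2}\ge t^2/2$ for $t\le1$. It is trivial for $t>1$. ∎

**Proof of Proposition 1.** For each cell, Lemma 1(b) gives $|e_D|\le\sigma(\Pi)$ except with probability $2e^{-\Lambda_\Pi}$. The bound on $\sigma(\Pi)$ in (a) is trivial if $\bar n\le8\Lambda_\Pi$. Otherwise it follows once all $n_D\ge\bar n/2$, and this fails with probability at most $e^{-\Lambda_\Pi}$ per cell. Since $\sum_\Pi|\Pi|^{-1}=2^p$, the total failure probability is at most $\sum_\Pi3|\Pi|e^{-\Lambda_\Pi}=\delta$. We work on the complementary event. Part (a) follows because $|\bar\eta_\Pi-\eta|\le\omega(\Pi)$.

Write $\omega=\omega(\Pi)$, $\sigma=\sigma(\Pi)$ and $\sigma'=\sigma(\Pi')$. Fix $F\in\Pi\wedge\Pi'$, and let $O=\sup_F\eta-\inf_F\eta$. Then
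$$V_F(\Pi)\ge O-2\omega-2\sigma,\qquad V_F(\Pi')\le O+2\sigma', \tag{4}$$
which proves (b).

Inside $F$, the two grids subdivide disjoint sets of coordinates. Therefore
$$\lambda_{D'}(D)=\lambda_F(D)\qquad\text{for all }D\in\Pi\text{ and }D'\in\Pi'\text{ inside }F. \tag{5}$$
It follows that the averages $\int\eta\,d\lambda_{D'}$ over different cells $D'\subseteq F$ differ by at most $\omega$. By Lemma 1(a), the value of $\bar\eta_{\Pi'}$ on $D'$ is $\gamma$ times this average, plus $1-\gamma$ times a number in $[\inf_F\eta,\sup_F\eta]$. Thus
$$V_F(\Pi')\le\gamma\omega+(1-\gamma)O+2\sigma'.$$
By definition, $V_F(\Pi)\le V_F(\Pi')+2T(\Pi',\Pi)+2\sigma+2\sigma'$. Combining these two inequalities with (4) gives
$$\gamma O\le3\omega+4\sigma+4\sigma'+2T(\Pi',\Pi).$$
Every cell of $\Pi'$ lies in some $F$, so (c) follows. ∎

**Proof of Theorem 1.** Work on the event of Proposition 1, and fix $\Pi$ with $|\Pi|\le n$. Part (b) and the choice of $\hat\Pi$ give
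$$\hat\omega(\hat\Pi)+2\sigma(\hat\Pi)\le\omega(\Pi)+2\sigma(\Pi).$$
Part (c) then gives $\gamma\omega(\hat\Pi)\le5\omega(\Pi)+8\sigma(\Pi)$. Hence
$$\omega(\hat\Pi)+\sigma(\hat\Pi)\le9\{\omega(\Pi)+\sigma(\Pi)\}/\gamma,$$
and part (a) proves the first claim.

For the last claim, take $\Pi=\tilde\Pi_A$. Then $\omega(\Pi)\le\tau+2L\sqrt p\,\tilde s_A$ and $|\Pi|\le\tilde s_A^{-|A|}\le N_A$. Consequently, $|\Pi|\Lambda_\Pi/N_\Pi\le C\tilde s_A^2$. ∎

### A.2 Upper bounds on the excess risk

We now use the split sample. At least $N_B/2$ fitting samples are available for $B$, so $\bar n\ge\kappa s_B^{-2}/2$ for the grid $\Pi_B$. Write $\bar\eta_B=\bar\eta_{\Pi_B}$. Both $M$ and $|\mathcal B|$ are at most $2^p$, so union bounds over candidates affect only constants.

**Lemma 2.** Assume A1–A4. Let $\Pi_0$ be a grid, and let $v\ge s_B$ and $(t_F)_{F\in\Pi_0}$ be nonrandom. Suppose that, for every $F$, we have $\|\eta-t_F\|_{L^3(\lambda_F)}\le v$ and, almost surely, $|\bar\eta_B-t_F|\le v$ on $F$. Then $\mathbb E\,\mathcal E(\Phi_B)\le Cv^{1+\alpha}$. In particular,
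$$\mathbb E\,\mathcal E(\Phi_B)\le C\{\omega(\Pi_B)+s_B\}^{1+\alpha}. \tag{6}$$

*Proof.* On $F$, put $Z=|\eta-t_F|+|\hat\eta_B-t_F|$ and $z_F=|t_F-1/2|$. Lemma 1(c) gives $\mathbb E\int Z^3d\lambda_F\le Cv^3$. Where $\Phi_B\ne\Phi^*$, the number $1/2$ lies between $\eta$ and $\hat\eta_B$, so both $|\eta-1/2|$ and $z_F$ are at most $Z$. The expected contribution of $F$ is therefore at most
$$C\lambda(F)\min(v,\ v^3/z_F^2).$$

By Markov's inequality, $|\eta-t_F|\le2v$ on at least half of $F$. For $t\ge v$, the cells with $z_F\le t$ thus have total volume at most $2\lambda(|\eta-1/2|\le3t)\le Ct^\alpha$. Summing over dyadic ranges of $z_F$ gives $Cv^{1+\alpha}\sum_{i\ge0}2^{i(\alpha-2)}$, as required.

For (6), take $\Pi_0=\Pi_B$ and $t_F=\int\eta\,d\lambda_F$. ∎

Inequality (6) and Markov's inequality prove the upper bound in Proposition 2.

**Lemma 3.** There is a constant $C_1$ with the following property. For any model in $\mathcal P(A,\tau)$, put $r=\max(\tau,s_A)$. With probability at least $1-\delta/3$, every $B\in\mathcal B$ satisfies
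$$\hat\Delta(B,A)\ge\frac{\kappa^2}6\mathcal E(\Phi_B)-C_1\big(r^{1+\alpha}+u_{AB}^{1+\alpha}\big). \tag{7}$$

*Proof.* If $N_{A\cup B}<2M$, then $u_{AB}\ge(2M)^{-1/2}$, and (7) holds for large $C_1$. Otherwise there are $N'\ge N_{A\cup B}/4$ validation samples. Let $Q$ be the average of their feature laws, and let $\mathcal E_\nu$ denote excess risk under the feature law $\nu$.

Put $t=2r+u_{AB}$, $\eta_*(x)=\eta(x_A,0)$ and $G=\{|\eta_*-1/2|>t\}$. By (1), $|\eta-\eta_*|\le t/2$. On $G$, the ratio $(2\eta-1)/(2\eta_*-1)$ lies in $[1/2,3/2]$, and $|2\eta-1|\ge t$. Off $G$, we have $|2\eta-1|\le3t$. The set $G^c$ depends only on $x_A$, so by A2 and A4 it has probability at most $Ct^\alpha$ under both $\mu$ and $Q$.

For $\Phi\in\{\Phi_A,\Phi_B\}$, define
$$J(\Phi)=\int_G|2\eta_*-1|\,\mathcal I_{\{\Phi\ne\Phi^*\}}\,d\lambda .$$
The integrand depends only on $x_{A\cup B}$. Thus A2 gives, for $\nu\in\{\mu,Q\}$,
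$$\frac\kappa2J(\Phi)\le\mathcal E_\nu(\Phi)\le\frac3{2\kappa}J(\Phi)+Ct^{1+\alpha}. \tag{8}$$
We also have
$$t\,Q(\Phi_A\ne\Phi_B)\le\mathcal E_Q(\Phi_A)+\mathcal E_Q(\Phi_B)+Ct^{1+\alpha}.$$

Given the fitting samples, $\hat\Delta(B,A)$ has mean $\mathcal E_Q(\Phi_B)-\mathcal E_Q(\Phi_A)$ and variance at most $Q(\Phi_A\ne\Phi_B)/N'$. By Chebyshev's inequality, with probability at least $1-\delta/6$, its deviation for every $B$ is at most
$$C\sqrt{Q(\Phi_A\ne\Phi_B)/N'}\le\frac t2Q(\Phi_A\ne\Phi_B)+\frac{C^2}{2tN'} .$$
Since $1/(tN')\le4t^{1+\alpha}$, we obtain
$$\hat\Delta(B,A)\ge\tfrac12\mathcal E_Q(\Phi_B)-\tfrac32\mathcal E_Q(\Phi_A)-Ct^{1+\alpha}.$$
By (6), $\mathcal E(\Phi_A)\le Cr^{1+\alpha}$ with probability at least $1-\delta/6$. Applying (8) to both classifiers proves (7). ∎

**Proof of the upper bound in Theorem 2.** Fix a model in $\mathcal P(A,\tau)$, and put $r=\max(\tau,s_A)$. With probability at least $1-\delta$, the conclusions of Proposition 1 and Lemma 3 hold and, by (6),
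$$\mathcal E(\Phi_B)\le C\{\omega(\Pi_B)+s_B\}^{1+\alpha}\qquad\text{for all }B\in\mathcal B.$$

Since $\hat\Delta(A,B)=-\hat\Delta(B,A)$, inequality (7) shows that $A$ satisfies (2) at level $r$. Proposition 1(b) shows that it satisfies (3). Acceptance is monotone in the level, so $B=\hat A$ is also accepted at level $r$. In particular, $s_B\le r$. Combining (2) for $B$ with (7) gives
$$\mathcal E(\Phi_B)\le C(r+u_{AB})^{1+\alpha}. \tag{9}$$
If $A$ and $B$ are nested, then $u_{AB}\le\max(s_A,s_B)\le r$ because $\alpha\le1$, and we are done.

Otherwise, apply Proposition 1(c) to $\tilde\Pi_A$ and $\tilde\Pi_B$, and use (3) for $B$. The noise levels are at most $C\tilde s_A$ and $C\tilde s_B$, as in the proof of Theorem 1. Since $\Pi_B$ refines $\tilde\Pi_B$,
$$\omega(\Pi_B)\le\omega(\tilde\Pi_B)\le C\{\tau+\max(\tilde s_A,\tilde s_B)\}/c .$$
This gives a second bound on $\mathcal E(\Phi_B)$. Taking the smaller of it and (9) completes the proof. ∎

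**Proof of Theorem 3.** We replace the range by an $L^q$ spread. Choose $q\ge3$ so large that
$$(1-\gamma)^{1-1/q}(\bar c/\kappa)^{1/q}\le1-\gamma/2,$$
and define $W_F(f)=\min_t\|f-t\|_{L^q(\lambda_F)}$. In the validated spread classifier, replace (3) by
$$W_F(\hat\eta_B)-W_F(\hat\eta_A)\le C_2(r+s_B), \tag{10}$$
required for all $B$ non-nested with $A$ and all $F\in\Pi_A\wedge\Pi_B$. The constant $C_2$ is fixed in Step 2.

*Step 1: the noise.* We claim that, with probability at least $1-\delta/3$,
$$\|\hat\eta_A-\bar\eta_A\|_{L^q(\lambda_F)}\le Cs_A \tag{11}$$
for all ordered non-nested pairs $(A,B)$ and all $F\in\Pi_A\wedge\Pi_B$.

This is trivial when $s_A$ exceeds a fixed constant. For smaller $s_A$, Lemma 1(c) shows that all cells of $\Pi_A$ contain at least $\kappa s_A^{-2}/4$ samples, except with probability $s_A^{-p}\exp(-\kappa s_A^{-2}/16)$. We can make this probability as small as required. Condition on such a $\mathcal C_{\Pi_A}$. The variables $|e_D/s_A|^q$ are then independent, with bounded moments of every fixed order.

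Since $A\setminus B\ne\emptyset$, each $F$ contains at least $1/(2s_A)$ cells of $\Pi_A$. By the Marcinkiewicz–Zygmund inequality, the average of these variables over $F$ has $2p$-th central moment at most $Cs_A^p$. There are at most $s_A^{-p}$ cells $F$. Markov's inequality and a union bound give (11).

*Step 2: the contraction.* Fix a model in $\mathcal P(A,\tau)$, and put $r=\max(\tau,s_A)$ and $\omega=\omega(\Pi_A)\le Cr$. Let $f$ equal $\int\eta\,d\lambda_D$ on each $D\in\Pi_A$. Fix $B$ non-nested with $A$, and $F\in\Pi_A\wedge\Pi_B$. Let $t$ attain $W_F(f)$, and put $t_F=t+\gamma\int(f-t)\,d\lambda_F$.

For $D'\in\Pi_B$ inside $F$, let $w=d\nu_{D'}/d\lambda_{D'}$. Then $0\le w-\gamma\le\bar c/\kappa$ and $\int(w-\gamma)\,d\lambda_{D'}=1-\gamma$. By interpolation and the choice of $q$, the norm of $w-\gamma$ in $L^{q/(q-1)}(\lambda_{D'})$ is at most $1-\gamma/2$. By (5), $f$ has the same distribution under $\lambda_{D'}$ as under $\lambda_F$. Hence
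$$\int fw\,d\lambda_{D'}-t_F=\int(f-t)(w-\gamma)\,d\lambda_{D'},$$
and Hölder's inequality gives
$$|\bar\eta_B-t_F|\le(1-\gamma/2)W_F(f)+\omega\quad\text{on }F. \tag{12}$$
Also $|\bar\eta_A-f|\le\omega$. On the event (11), a suitable constant $C_2$ therefore satisfies
$$W_F(\hat\eta_A)-W_F(\hat\eta_B)\ge\frac\gamma2W_F(f)-C_2(r+s_B). \tag{13}$$

*Step 3: the selected set.* We have $\|\eta-t_F\|_{L^3(\lambda_F)}\le\omega+2W_F(f)$. Together with (12), this allows us to apply Lemma 2 with the nonrandom value
$$v_B=2\max_FW_F(f)+\omega+s_B .$$
Thus, with probability at least $1-\delta$, both (7) and (13) hold, and $\mathcal E(\Phi_B)\le Cv_B^{1+\alpha}$ for all $B$ non-nested with $A$.

On this event, $A$ is accepted at level $r$, and hence so is $B=\hat A$. If the two sets are nested, (9) gives the result. Otherwise, (10) for $B$ and (13) give $W_F(f)\le8C_2r/\gamma$ for every $F$. Hence $v_B\le Cr$. ∎

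### A.3 Lower bounds

We take $\mu=\lambda$ and write $d=|A|$. The number $\varepsilon>0$ is a sufficiently small constant depending only on $p$.

Let $\phi$ be the 1-periodic function with $\phi(t)=8t$ on $[-1/8,1/8]$, $\phi=1$ on $[1/8,3/8]$, and $\phi(t+1/2)=-\phi(t)$. The set $\{|\phi|\le z\}$ occupies a fraction $z/2$ of a period when $z<1$. Define the signed minimum
$$\operatorname{sm}(z_1,\dots,z_k)=\operatorname{sign}(z_1\cdots z_k)\min_i|z_i|.$$
It is odd in each argument and 1-Lipschitz for the maximum norm.

Given $\rho\in(0,1]$ and a coordinate $j$, put $a=L_0\rho$, and let $\ell$ be $\rho^\alpha$ rounded up to a power of two. Set
$$\eta_0(x)=\tfrac12+L_0\max(x_j-\ell,0).$$
We perturb $\eta_0$ only in the slab $\{x_j<\ell\}$. Every perturbation below has absolute value at most $t$ on a fraction at most $4pt/a$ of the slab. Hence A4 holds, because
$$\lambda(|\eta-1/2|\le t)\le\ell\min(1,4pt/a)+\min(1,t/L_0)\le(9p/L_0)t^\alpha .$$
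All class probabilities lie in $[1/4,3/4]$. In this range, the Kullback–Leibler divergence between two Bernoulli laws is at most six times the squared difference of their means.

**Proof of the lower bound in Proposition 2.** Take all $Q_m=\lambda$, $j\in A$ and $\rho=\varepsilon\max(\tau,s_A)$. If $s_A\ge\tau$, let $h$ be $\rho$ rounded up to a power of two. Otherwise, let $h\le\ell$ be a power of two with $N_Ah^d\le1$. Put $\chi(x)=\operatorname{sm}\{\phi(x_i/h):i\in A\}$. Divide the slab into cubes $H$ of side $h$ in the coordinates $A$, and set $\eta=\eta_0+a\theta_H\chi$ on $H$, with independent uniform signs $\theta_H$.

The perturbation vanishes on cube boundaries. It is $8L_0$-Lipschitz in the first case, and bounded by $\tau/2$ in the second. Thus (1) holds.

The perturbation integrates to zero along each coordinate in $A$, so only the $N_A$ available samples carry information about the signs. Changing one sign has divergence at most $24N_Aa^2h^d\le C\varepsilon^2$. The total variation distance is therefore at most $1/2$.

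It follows that any classifier disagrees with $\Phi^*$ with probability at least $1/4$ at each point of the slab where $|\chi|=1$. These points have volume $2^{-d}\ell$. The fraction of them on which it disagrees is thus at least $1/8$ with probability at least $1/7>\delta$. On that event, $\mathcal E\ge2^{-d-2}a\ell\ge2^{-d-2}L_0\rho^{1+\alpha}$. ∎

**Proof of the lower bound in Theorem 2.** In view of Proposition 2, it suffices to fix non-nested $A,B\in\mathcal B$ and prove a lower bound of order $\rho^{1+\alpha}$, where
$$\rho=\varepsilon\min\{\max(\tau,\tilde s_A)/c,\ u_{AB}\}.$$
We construct models in which $B$ is sufficient and models in which $A$ is sufficient. Their Bayes classifiers differ, but their observed data are almost identically distributed.

*Step 1: the regression functions.* If $A\cap B\ne\emptyset$, choose $j\in A\cap B$ and put
$$w(x)=\phi(x_j/\ell)\,\mathcal I_{\{x_j<\ell\}},\qquad A'=A\setminus\{j\},\qquad B'=B\setminus\{j\}.$$
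Otherwise $\alpha=0$, so $\ell=1$ and $\eta_0=1/2$. In that case put $w=1$, $A'=A$ and $B'=B$, and omit all references to $j$. Define
$$\phi_A(x)=\phi\Big(\sum_{i\in A'}x_i\Big),\qquad g_A=\operatorname{sm}(w,\phi_A),$$
and define $\phi_B$ and $g_B$ in the same way.

If $\tilde s_A\ge\tau$, let $h$ be the power of two in $(c\rho/16,c\rho/8]$. Otherwise, take a power of two $h\le c\rho/8$ with $N_Ah^d\le1$. In both cases $h\le\varepsilon$, $h\le\ell/16$, and
$$N_A(c\rho)^2h^d\le2(d+2)\,\varepsilon\log(1/h). \tag{14}$$
This is immediate in the second case. In the first, $h\le c\rho\le\varepsilon\tilde s_A$. The left side is then at most $\varepsilon\log(eN_A)$, while $\log z\le\sqrt z$ gives $h^{d+2}\le(eN_A)^{-1/2}$.

Consider the lattice $h\mathbb Z^A$, with period $1/2$ in each coordinate of $A'$ and period $\ell/2$ in coordinate $j$. It has at most $h^{-d}$ distinct nodes. Give each node $z$ a value $\theta_z\in[-1/2,3]$, and let $\xi_\theta$ be the periodic multilinear interpolant. Put $\zeta_\theta=1-c+c\xi_\theta\in[1/4,2]$, and define
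$$\eta^B=\eta_0+ag_B,\qquad \eta^A_\theta=\eta_0+a\zeta_\theta g_A .$$

The functions $ag_A$ and $ag_B$ are $8\sqrt pL_0$-Lipschitz. In the first case, $ac\xi_\theta$ is $56\sqrt pL_0$-Lipschitz, so $\eta^A_\theta$ is $73\sqrt pL_0$-Lipschitz. In the second case, $|ac\xi_\theta g_A|\le\tau/2$. Hence $\eta^B$ satisfies (1) for $B$, and $\eta^A_\theta$ satisfies it for $A$.

Within the slab, shifting a coordinate of $A$ by one period of $\xi_\theta$ changes the sign of $g_A$. Therefore $\zeta_\theta g_A$ integrates to zero along every coordinate in $A$. The same holds for $g_B$ and the coordinates in $B$.

*Step 2: two priors with matching moments.* Put
$$k=\Big\lfloor\frac{\log(1/h)}{2^{d+1}\log78}\Big\rfloor\ge1,\qquad t_i=-\frac{i}{2k}\quad(0\le i\le k).$$
Let $L_i$ now denote the Lagrange basis polynomial of the node $t_i$, within this step only. Then
$$|L_i(3)|\le\frac{(7k)^k}{i!\,(k-i)!}\le(14e)^k<39^k .$$
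Let $\varpi_0$ be uniform on $\{t_0,\dots,t_k\}$. Writing $\delta_t$ for a point mass, set
$$\varpi_1=\varpi_0+78^{-k}\Big\{\delta_3-\sum_iL_i(3)\,\delta_{t_i}\Big\}.$$
This is a probability measure, since $2^{-k}\le1/(k+1)$ and $\sum_iL_i(3)=1$. By Lagrange interpolation, it has the same first $k$ moments as $\varpi_0$. Under either prior, we draw the node values independently.

Call $\theta$ *good* if every line in every direction $v\in A\setminus B$ contains an interval of length $h$ on which $\xi_\theta=3$ and $|\phi_A|=1$. Consider one period of a column of lattice cells in direction $v$. At least $1/(4h)-d\ge1/(8h)$ cyclically consecutive cells lie in $\{|\phi_A|=1\}$. At least $1/(16h)$ of them have pairwise disjoint sets of corners. Under $\varpi_1$, all corners of a cell have value 3 with probability $78^{-k2^d}\ge h^{1/2}$. Hence
$$\mathbb P_{\varpi_1}(\theta\text{ is not good})\le d\,h^{-d}\exp(-h^{-1/2}/16)\le1/8. \tag{15}$$

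*Step 3: the laws of the unobserved features.* We use the following construction. Suppose a group misses a coordinate $v\ne j$, and $\eta=\eta_0+ag$. Suppose that on every line in direction $v$, the function $g$ has mean zero and equals $\pm b|w|$ on two intervals $I_\pm$ of length at least $h$.

Draw all other coordinates uniformly. Draw $x_v$ uniformly on $[0,1)$ with probability $c$, and otherwise from a mixture of the uniform laws on $I_+$ and $I_-$. The resulting law has a bounded density, satisfies A3, and has a uniform observed marginal. By choosing the mixture weights, we can give $g$ any conditional mean of absolute value at most $(1-c)b|w|$ on each line.

For $\theta$ drawn from $\varpi_0$, take $\eta=\eta^B$. Here $|\zeta_\theta g_A|\le(1-c)|w|$. In each group that contains $A$ but not $B$, apply the construction with $v\in B\setminus S_m$ and $b=1$, so that the observed regression function is $\eta^A_\theta$. Give all other groups the law $\lambda$. This model belongs to $\mathcal P(B,\tau)$. Its observed features are uniform, and its observed regression functions are as follows.

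| Pattern $S_m$ | $\mathbb P(y=1\mid X_{S_m})$ |
|---|---|
| contains $B$ | $\eta^B$ |
| contains $A$ but not $B$ | $\eta^A_\theta$ |
| contains neither | $\mathbb E_\lambda(\eta_0\mid X_{S_m})$ |

This table defines a data law $P_\theta$ for every $\theta$ with entries in $[-1/2,3]$.

For good $\theta$, take $\eta=\eta^A_\theta$ instead. On the interval supplied by goodness and on its shift by $1/2$, the function $\zeta_\theta g_A$ takes the values $\pm(1+2c)|w|$. Also $(1-c)(1+2c)\ge1$. In each group that contains $B$ but not $A$, we can therefore make the observed regression function equal to $\eta^B$. Give all other groups the law $\lambda$. This model belongs to $\mathcal P(A,\tau)$.

Its data law $P'_\theta$ differs from $P_\theta$ only in groups containing $A\cup B$. The divergence between the two laws is at most $6N_{A\cup B}\,\ell\,(3a)^2\le\varepsilon^2$. By Pinsker's inequality,
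$$\operatorname{TV}(P_\theta,P'_\theta)\le\varepsilon. \tag{16}$$

*Step 4: the priors cannot be distinguished.* We compare the mixtures of $P_\theta$ under the two priors by changing the prior at one node $z$ at a time. Condition on the other node values and on the observed features, whose law does not depend on $\theta$.

The labels are then independent, with means $p_i+\theta_zb_i$, where $p_i\in[1/4,3/4]$ and $|b_i|\le ac$. Let $n_z$ count the nonzero $b_i$. These belong to samples available for $A$ that fall in a fixed set of volume at most $(4h)^d$. Hence
$$\mathbb E\binom{n_z}{l}\le\frac{\{N_A(4h)^d\}^l}{l!}.$$

Relative to $\theta_z=0$, the likelihood ratio is $\prod_i(1+\theta_zY_i)$, where
$$Y_i=\frac{b_i(y_i-p_i)}{p_i(1-p_i)} .$$
Under this reference law, the $Y_i$ are independent and centered, with variance at most $6a^2c^2$. Their products over distinct index sets are thus orthogonal. The $l$th moments of the priors agree for $l\le k$, and differ by at most $2\cdot3^l$ otherwise. Expanding the product and using the Cauchy–Schwarz inequality, the squared conditional total variation distance is at most
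$$\sum_{l>k}\binom{n_z}{l}(54a^2c^2)^l .$$

Put $Z=54a^2c^2N_A(4h)^d$. Since $k\asymp\log(1/h)$, inequality (14) gives $Z\le C\varepsilon k$, with $C$ depending only on $p$. For small $\varepsilon$, the expectation of the last display is at most
$$\sum_{l>k}\frac{Z^l}{l!}\le\Big(\frac{eZ}k\Big)^k\le h^{2d+2}.$$
Each change of prior therefore costs at most $h^{d+1}$ in total variation. All the changes together cost at most $h\le\varepsilon$.

Let $\mathbb M_B$ be the mixture of $P_\theta$ under $\varpi_0$. Let $\mathbb M_A$ be the mixture of $P'_\theta$ under $\varpi_1$, conditioned on $\theta$ being good. Combining the preceding bound with (15) and (16) gives
$$\operatorname{TV}(\mathbb M_A,\mathbb M_B)\le2\varepsilon+1/8\le1/2 .$$

*Step 5: the Bayes classifiers differ.* Let $E=\{w=1,\ \phi_A=1,\ \phi_B=-1\}$. Since $A$ and $B$ are non-nested, the two sums defining $\phi_A$ and $\phi_B$ are independent and uniform modulo one under $\lambda$. They are also independent of $x_j$. Hence $\lambda(E)\ge\ell/64$. On $E$, we have $\eta^A_\theta\ge1/2+a/4$ and $\eta^B=1/2-a$.

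Consider the event that a given classifier predicts 1 on at least half of $E$. Its probability under $\mathbb M_B$ and the probability of its complement under $\mathbb M_A$ sum to at least $1/2$. For some model in $\mathcal P(A,\tau)\cup\mathcal P(B,\tau)$, the classifier therefore disagrees with $\Phi^*$ on at least half of $E$ with probability at least $1/4>\delta$. On that event,
$$\mathcal E\ge\frac{a\ell}{256}\ge\frac{L_0}{256}\,\rho^{1+\alpha}.\qquad∎$$
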